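# Sharp conditions for convergence of the iterates of a decomposition algorithm with partial derivative information on Kurdyka–Łojasiewicz functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Risi proposed a method that alternates a pattern search step on one block of variables with an Armijo step on the other, and proved that one of its limit points is stationary. We determine when the whole sequence converges. We assume a compact level set, a locally Lipschitz gradient and a bound on the optional move that follows the Armijo step. For a forcing function of order $\alpha>1$ and objectives with Łojasiewicz exponent $\rho\in[1/2,1)$, convergence to a stationary point is guaranteed if and only if the poll stepsize is enlarged after each success and $\rho<\min\{2(\alpha-1)/\alpha,\ 1/(\alpha-1)\}$. With enlargement and $\alpha=2$, convergence holds for all Kurdyka–Łojasiewicz objectives. We also give convergence rates.

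**Keywords** Block decomposition method · Pattern search · Kurdyka–Łojasiewicz inequality · Convergence of the iterates

## 1 Introduction

We study the problem

$$\min_{x=(y,z)\in\Re^n\times\Re^m} f(y,z), \tag{1}$$

in which $f$ is continuously differentiable. The values of $f$ and $\nabla_z f$ are available, whereas $\nabla_y f$ is neither available nor estimated. This situation arises, for instance, when the variables $y$ enter the objective through a simulation code.

Building on the decomposition techniques of [10], Liuzzi and Risi [15] proposed to update $y$ by one pattern search iteration and $z$ by one Armijo linesearch. Their main result [15, Theorem 6] is that, if the initial level set is compact, the iterates stay in it and have at least one stationary limit point.

More is known when all the variables are treated alike. For pattern search, the gradients tend to zero along the whole sequence under complete polling [12], or when the stepsize is enlarged after each success [9,13]. The same holds for derivative-free linesearches [17]. Examples with infinitely many limit points are given in [4]. Complexity bounds and rates are available in the nonconvex [18], convex [7] and Polyak–Łojasiewicz [2] cases. Convergence to a single, possibly nonisolated, stationary point follows from the Kurdyka–Łojasiewicz (KL) inequality for gradient-related methods [1,3], block proximal methods [5] and finite-difference methods [11].

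The proofs in [1,3,5,11] compare the decrease of $f$ with the full gradient at every step. No such comparison is available for the method of [15]. While $z$ moves, the poll can fail many times in a row, so its stepsize can be far too small by the time $y$ has to move again. Moreover, a successful poll gives no upper bound on $\nabla_y f$.

In this paper we show that it suffices to control the gradient at the failed polls, because enlarging the stepsize forces these to make up a fixed fraction of the iterations. This yields convergence of the whole sequence, with rates, for the algorithm of [15] under a KL condition tied to the order of the forcing function (Theorem 6). We need a locally Lipschitz gradient and a bound on the optional move in $z$. Counterexamples show that the threshold on the Łojasiewicz exponent is exact, and that neither the enlargement nor the bound on the move can be dropped (Theorem 8 and Proposition 10). To our knowledge, convergence of the iterates under the general KL inequality is new even for pattern search alone.

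We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The letter $C$ stands for positive constants, independent of the running indices, whose value may change from line to line. A *forcing function* is a continuous nondecreasing $\sigma:\Re_+\to\Re_+$ with $\sigma(t)>0$ for $t>0$ and $\sigma(t)/t\to0$ as $t\to0^+$. It has *order* $\alpha>1$ if $\sigma(t)/t^\alpha$ lies between two positive constants for small $t>0$, and hence on every interval $(0,\bar t]$. We put

$$s=\max\{\alpha,2\},\qquad q=\max\Big\{\alpha,\frac{\alpha}{\alpha-1}\Big\},\qquad \rho^*=\min\Big\{\frac{2(\alpha-1)}{\alpha},\frac1{\alpha-1}\Big\}. \tag{2}$$

Thus $q(1-1/s)=1/\rho^*$, and $\rho^*\le1$ with equality only for $\alpha=2$.

Let $\psi$ be continuous and concave on an interval $[0,\bar t)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\bar t)$. We say that $f$ has the *KL property* at $\bar x$ with $\psi$ if

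$$\psi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1$$

for all $x$ near $\bar x$ with $f(x)>f(\bar x)$. If $\psi(t)=Ct^{1-\rho}$ can be used, $f$ has *exponent* $\rho$ at $\bar x$. Analytic functions and differentiable semialgebraic functions have the KL property at every point [14,16].

As in [15], the following hypothesis is always in force.

**Assumption 1** The set $\mathcal L_0=\{x: f(x)\le f(x^0)\}$ is compact, where $x^0$ is the starting point.

Section 2 gives an example that shows the role of the forcing function. Sections 3 and 4 describe the two iteration maps and the estimates they provide. Section 5 contains the algorithm and the convergence theorem, and Sect. 6 the counterexamples. Section 7 contains some final remarks, and auxiliary proofs are collected in the appendix.

## 2 An illustrative example

Let $n=m=1$ and

$$f(y,z)=y^4\Big(2+\big(z-\sin(\tfrac43\ln|y|)\big)^2\Big)+(|z|-1)_+^2,$$

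extended by continuity to $y=0$. The stationary points form the segment $\{0\}\times[-1,1]$, where $f$ has exponent $3/4$. Near this segment, an Armijo step moves $z$ towards the target $\sin(\frac43\ln|y|)$ by a fraction of order $y^4$ of its distance from it. The target oscillates as $y\to0$.

If $\sigma(t)=t^2$, the poll accepts steps of order $|y|^3$. Halving $y$ then takes about $y^{-2}$ iterations, during which $z$ moves by $O(y^2)$. These displacements are summable.

If $\sigma(t)=t^{3/2}$, accepted steps are $O(y^6)$, and halving $y$ takes at least of the order of $|y|^{-5}$ iterations. Now $z$ has time to follow its target, and it oscillates forever.

This description is informal. The two conclusions are proved in Theorem 6(ii), for a poll that enlarges its stepsize, and in Theorem 8(a).

## 3 The derivative-free mapping

Let $D\subset\Re^n$ be a finite set of unit vectors that positively spans $\Re^n$. The block $y$ is updated by the following map from [15].

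**Iteration Map** $DF(x^k,\Delta^k)$

> DATA: $\theta\in(0,1)$, $\phi\ge1$, a forcing function $\sigma$.
>
> STEP 1: If some $p\in D$ satisfies $f(y^k+\Delta^kp,z^k)\le f(x^k)-\sigma(\Delta^k)$, take any such $p$ and set $w^{k+1}=y^k+\Delta^kp$, $\Delta^{k+1}=\phi\Delta^k$ (the poll *succeeds*).
> Otherwise set $w^{k+1}=y^k$, $\Delta^{k+1}=\theta\Delta^k$ (the poll *fails*).
>
> OUTPUT: $w^{k+1}$, $\Delta^{k+1}$.

Let $H$ be the set of indices at which the poll fails, and put

$$h_k=|H\cap\{0,\dots,k-1\}|,\qquad \mu=\frac{\ln\phi}{\ln(\phi/\theta)}\in[0,1).$$

The next proposition gathers known facts [12,15]. The counting argument in (ii) is that of [18].

**Proposition 2** *Let $\{x^k\}$ be bounded, let $\Delta^0>0$ and $(w^{k+1},\Delta^{k+1})=DF(x^k,\Delta^k)$, and suppose that $f(x^k)-f(w^{k+1},z^k)\to0$. Then:*

(i) *$\Delta^k\to0$, $H$ is infinite, and $\nabla_yf(x^k)\to0$ along $H$;*

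(ii) *$h_k\ge\mu k$ for all large $k$;*

(iii) *if $\nabla f$ is locally Lipschitz and $\sigma$ has order $\alpha$, then $\|\nabla_yf(x^k)\|\le C(\Delta^k+(\Delta^k)^{\alpha-1})$ for $k\in H$.*

*Proof* See the appendix. □

## 4 The derivative-based linesearch mapping

The block $z$ is updated along directions $d^k\in\Re^m$ of the following kind.

**Assumption 3** There are $r,R>0$ such that, at the points $x^k$ where the linesearch is applied,

$$\nabla_zf(x^k)^\top d^k\le-r\|\nabla_zf(x^k)\|^2,\qquad \|d^k\|\le R\|\nabla_zf(x^k)\|.$$

**Iteration Map** $LS(x^k,d^k)$

> DATA: $\gamma,\delta\in(0,1)$, $\Lambda>0$.
>
> STEP 1: Let $\beta^k$ be the largest $\beta\in\{\Lambda,\delta\Lambda,\delta^2\Lambda,\dots\}$ with
> $f(y^k,z^k+\beta d^k)\le f(x^k)+\gamma\beta\nabla_zf(x^k)^\top d^k$.
>
> OUTPUT: $z^k+\beta^kd^k$, $\beta^k$.

The map is well defined, since $d^k$ is either zero or a descent direction. The following estimates are classical.

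**Proposition 4** *Let $\{x^k\}$ be bounded, let Assumption 3 hold, and put $\varepsilon_k=f(x^k)-f(y^k,z^k+\beta^kd^k)$. Then:*

(i) *$(\beta^k\|d^k\|)^2\le C\varepsilon_k$;*

(ii) *if $\varepsilon_k\to0$, then $\nabla_zf(x^k)\to0$;*

(iii) *if $\nabla f$ is locally Lipschitz, then $\inf_k\beta^k>0$ and $\|\nabla_zf(x^k)\|^2\le C\varepsilon_k$.*

*Proof* See the appendix. □

## 5 Convergence of the two-block decomposition algorithm

The method of Liuzzi and Risi combines the two maps as follows.

**Algorithm 1**

> **Data:** $x^0=(y^0,z^0)$, $\Delta^0>0$, $c\ge1$. For $k=0,1,\dots$:
>
> **Step 1:** (a) Compute $(\tilde y^{k+1},\Delta^{k+1})=DF(x^k,\Delta^k)$.
>
> (b) Pick $y^{k+1}$ with $f(y^{k+1},z^k)\le f(\tilde y^{k+1},z^k)$ and
> $\|y^{k+1}-y^k\|\le c\max\{\Delta^k,\ f(x^k)-f(y^{k+1},z^k)\}$.
>
> **Step 2:** (a) Compute $(\tilde z^{k+1},\beta^k)=LS((y^{k+1},z^k),d^k)$, where $d^k$ satisfies Assumption 3 at $(y^{k+1},z^k)$.
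>
> (b) Pick $z^{k+1}$ with $f(y^{k+1},z^{k+1})\le f(y^{k+1},\tilde z^{k+1})$.
>
> **Step 3:** Set $x^{k+1}=(y^{k+1},z^{k+1})$.

We call a run *controlled* if, for all $k$,

$$\|z^{k+1}-z^k\|\le c\max\{\beta^k\|d^k\|,\ f(y^{k+1},z^k)-f(x^{k+1})\}. \tag{3}$$

We call it *plain* if $y^{k+1}=\tilde y^{k+1}$, $z^{k+1}=\tilde z^{k+1}$ and $d^k=-\nabla_zf(y^{k+1},z^k)$ for all $k$.

*Remark 5* Condition (3) is the one introduced in [15, (17)] for the variant in which the blocks are taken in the opposite order. It holds whenever $z^{k+1}=\tilde z^{k+1}$, and in particular for plain runs. Some such condition is needed, since Step 2(b) otherwise allows jumps between distinct minimizers.

Our main result follows. Point (i) uses only the hypotheses of [15, Theorem 6] and contains that theorem.

**Theorem 6** *Let $\{x^k\}$ be generated by Algorithm 1.*

(i) *The iterates lie in $\mathcal L_0$, and $\nabla_zf(x^k)\to0$. The set $H$ is infinite, $\nabla f(x^k)\to0$ along $H$, and $h_k\ge\mu k$ for all large $k$.*

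*Suppose further that $\nabla f$ is locally Lipschitz, $\phi>1$, $\sigma$ has order $\alpha$, and the run is controlled.*

(ii) *Assume that at each stationary point in $\mathcal L_0$ the function $f$ has the KL property with some $\psi$ such that*

$$\int_0^\varepsilon\psi'(t)^{1/\rho^*}\,dt<\infty\quad\text{for some }\varepsilon>0. \tag{4}$$

*Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point $\bar x$. For $\alpha=2$, every $\psi$ satisfies (4).*

(iii) *If $f$ has exponent $\rho$, with $1/2\le\rho<\rho^*$, at each stationary point in $\mathcal L_0$, then (ii) applies. If $\alpha=2$ and $\rho=1/2$, both $\{f(x^k)\}$ and $\{x^k\}$ converge R-linearly. In all other cases $q\rho>1$ and*

$$f(x^k)-f(\bar x)=O\big(k^{-\frac1{q\rho-1}}\big),\qquad \|x^k-\bar x\|=O\big(k^{-\frac{1-\rho/\rho^*}{q\rho-1}}\big).$$

*Proof* The steps of the algorithm give

$$f(x^{k+1})\le f(y^{k+1},\tilde z^{k+1})\le f(y^{k+1},z^k)\le f(\tilde y^{k+1},z^k)\le f(x^k). \tag{5}$$

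Hence all these points lie in $\mathcal L_0$, and $f(x^k)$ decreases to a limit $\bar f$. Put

$$e_k=f(x^k)-\bar f,\qquad b_k=e_k-e_{k+1}.$$

Each partial decrease in (5) is at most $b_k$, and $b_k\to0$. We may therefore apply Proposition 2 to $\{x^k\}$ and Proposition 4 to $\{(y^{k+1},z^k)\}$. The latter gives $\nabla_zf(y^{k+1},z^k)\to0$. Moreover,

$$\|y^{k+1}-y^k\|\le c\max\{\Delta^k,b_k\}\to0. \tag{6}$$

Since $\nabla f$ is uniformly continuous on $\mathcal L_0$, we get $\nabla_zf(x^k)\to0$. Together with Proposition 2, this proves (i).

To prove (ii), we use a merit function of the type employed for stochastic derivative-free methods in [6,8]. Choose $a>0$ with $\sigma(\Delta^k)\ge a(\Delta^k)^\alpha$ for all $k$, and set

$$\nu=\frac a{2(\phi^\alpha-1)},\qquad V_k=e_k+\nu(\Delta^k)^\alpha,\qquad W_k=V_k-V_{k+1}.$$

If $k\in H$, then $W_k=b_k+\nu(1-\theta^\alpha)(\Delta^k)^\alpha$. If $k\notin H$, then $b_k\ge a(\Delta^k)^\alpha$ and $W_k=b_k-\frac a2(\Delta^k)^\alpha\ge b_k/2$. In both cases

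$$b_k+(\Delta^k)^\alpha\le CW_k. \tag{7}$$

In particular, $V_k$ is positive and decreases strictly to zero.

By (3), (6), (7), Proposition 4(i) and the boundedness of $\{W_k\}$,

$$\|x^{k+1}-x^k\|\le C(\Delta^k+b_k+b_k^{1/2})\le CW_k^{1/s}\qquad\text{for all }k. \tag{8}$$

Proposition 4(iii), (6) and the Lipschitz continuity of $\nabla f$ on $\mathcal L_0$ give $\|\nabla_zf(x^k)\|\le C(b_k^{1/2}+\Delta^k+b_k)$. Adding the bound of Proposition 2(iii) and using (7), we obtain

$$\|\nabla f(x^k)\|\le CW_k^{1/q}\qquad\text{for }k\in H. \tag{9}$$

Next we make the KL inequality uniform, as in [5]. The set $\Omega$ of limit points of $\{x^k\}$ is compact, $f=\bar f$ on $\Omega$, and $\operatorname{dist}(x^k,\Omega)\to0$. At a nonstationary point of $\Omega$, the KL property holds with a linear $\psi$. Cover $\Omega$ by finitely many open neighborhoods on which a KL inequality holds, and let $\psi$ now be the sum of the corresponding functions. This sum satisfies (4), and

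$$\psi'(e_k)\|\nabla f(x^k)\|\ge1\qquad\text{for all large }k\text{ with }e_k>0.$$

Let $k\in H$ be large. If $e_k\ge V_k/2$, then (9) and the monotonicity of $\psi'$ give $1\le C\psi'(V_k/2)^qW_k$. Otherwise $V_k\le2\nu(\Delta^k)^\alpha\le CW_k$. Thus

$$1\le CW_k\big(V_k^{-1}+\psi'(V_k/2)^q\big)\qquad\text{for all large }k\in H. \tag{10}$$

We now group the iterations according to the size of $V_k$. Define

$$I_j=\{k:2^{-j-1}<V_k\le2^{-j}\},\qquad A_j=|I_j\cap H|,\qquad K_j=|\{k:V_k>2^{-j-1}\}|.$$

Each $I_j$ is a finite, possibly empty, set of consecutive indices, so $\sum_{k\in I_j}W_k\le2^{-j}$. Fix $j_0$ large and let $j\ge j_0$. Summing (10) over $I_j\cap H$ yields

$$A_j\le C\big(1+2^{-j}\psi'(2^{-j-2})^q\big). \tag{11}$$

The number $A_j$ need not control $|I_j|$, because a long series of successes can follow failures at earlier levels. However, the indices counted by $K_j$ are $0,\dots,K_j-1$, so (i) gives $\mu K_j\le h_{K_j}$. Since $\phi>1$, we have $\mu>0$, and therefore

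$$|I_j|\le K_j\le C\Big(1+\sum_{i=j_0}^jA_i\Big). \tag{12}$$

By (8) and Hölder's inequality,

$$\sum_{k\in I_j}\|x^{k+1}-x^k\|\le C\,2^{-j/s}K_j^{1-1/s}.$$

We sum over $j$ and use (12), the subadditivity of $t\mapsto t^{1-1/s}$, and then (11):

$$\begin{aligned}
\sum_k\|x^{k+1}-x^k\|&\le C+C\sum_{i\ge j_0}A_i^{1-1/s}\sum_{j\ge i}2^{-j/s}\\
&\le C+C\sum_{i\ge j_0}2^{-i/s}A_i^{1-1/s}\\
&\le C+C\sum_{i\ge j_0}2^{-i}\,\psi'(2^{-i-2})^{1/\rho^*}.
\end{aligned}$$

Since $\psi'$ is nonincreasing, the $i$th term of the last series is at most $8\int_{2^{-i-3}}^{2^{-i-2}}\psi'(t)^{1/\rho^*}dt$. The series is thus finite by (4). Hence $\{x^k\}$ converges, and its limit is stationary by (i). For $\alpha=2$, the integral in (4) equals $\psi(\varepsilon)$. This proves (ii).

In case (iii) we can take $\psi(t)=Ct^{1-\rho}$ at every point of $\Omega$, and (4) holds because $\rho<\rho^*$. We have $q\rho\ge1$, with equality only for $\alpha=2$, $\rho=1/2$. Inequality (11) becomes $A_j\le C2^{j(q\rho-1)}$. Recall that $k\in I_j$ implies $k<K_j$ and $V_k\le2^{-j}$.

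If $q\rho=1$, then (12) gives $K_j\le Cj$, so $V_k\le2^{-k/C}$ for large $k$. Linear convergence follows from $e_k\le V_k$, $W_k\le V_k$ and (8).

If $q\rho>1$, then $K_j\le C2^{j(q\rho-1)}$, so $e_k\le V_k\le Ck^{-1/(q\rho-1)}$. By (8) and Hölder's inequality,

$$\sum_{i=k}^{2k-1}\|x^{i+1}-x^i\|\le Ck^{1-1/s}V_k^{1/s}\le Ck^{-\frac{1-\rho/\rho^*}{q\rho-1}}.$$

Adding these bounds for $k,2k,4k,\dots$ completes the proof. □

For $\alpha=2$ and $\rho>1/2$, the two rates are $k^{-1/(2\rho-1)}$ and $k^{-(1-\rho)/(2\rho-1)}$. These are the usual KL rates of the gradient method with full derivative information.

## 6 Sharpness of the convergence conditions

In this section $D$ consists of the coordinate vectors and their negatives. Two of our examples use the device of Sect. 2, a valley that keeps turning as it descends. A classical instance of this idea is the "Mexican hat" discussed in [1], which violates the KL inequality. The functions below satisfy it.

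For $t>0$ and $v\in\Re$, let

$$\chi(t)=\sin(\tfrac13\ln t),\qquad \Phi(t,v)=t\big(2+(v-\chi(t))^2\big)+(|v|-1)_+^2,$$

and extend $\Phi$ by continuity to $t=0$. We have

$$\Phi_t=2+(v-\chi(t))^2-\tfrac23(v-\chi(t))\cos(\tfrac13\ln t),$$

and hence

$$\Phi\ge2t,\quad \Phi_t\ge1\quad\text{for all }v;\qquad \Phi\le6t,\quad \Phi_t\le8\quad\text{for }|v|\le1. \tag{13}$$

**Proposition 7** *Let $N\ge2$, and let $g$ have a locally Lipschitz gradient. Suppose that $g(\xi)/\|\xi\|^N$ and $\|\nabla g(\xi)\|/\|\xi\|^{N-1}$ lie between two positive constants for $\xi\ne0$. Put $f(\xi,v)=\Phi(g(\xi),v)$.*

(i) *The function $f$ has a locally Lipschitz gradient and compact level sets. Its stationary points form the set $\{0\}\times[-1,1]$, where it has exponent $1-1/N$.*

(ii) *Consider a plain run on $f$ in which $v$ is the last component of $z$, $v^0=0$ and $\Lambda f(x^0)\le1$. Then $|v^k|\le1$ for all $k$, and $f(x^k)\to0$.*

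(iii) *For such a run, let $g_k$ be the value of $g$ at the point $(y^{k+1},z^k)$. Suppose there are $t_0,\eta>0$ and, for every large $j$, a set $J_j$ of consecutive indices with*

$$t_04^{-j}\le g_k\le48\,t_04^{-j}\quad(k\in J_j),\qquad \sum_{k\in J_j}g_k\ge\eta.$$

*Then $\{v^k\}$ does not converge.*

*Proof* See the appendix. □

**Theorem 8** *Fix $\theta,\phi,\gamma,\delta,\Lambda$, a forcing function $\sigma$ and $\rho\in[1/2,1)$. Suppose that one of the following holds:*

(a) *$\sigma$ has order $\alpha<2$, and $\rho\ge2(\alpha-1)/\alpha$;*

(b) *$\sigma$ has order $\alpha>2$, $\rho\ge1/(\alpha-1)$, and $c\ge1+\phi+4\phi(1+\phi^2)/\theta$;*

(c) *$\phi=1$.*

*Then there is a function $f$ with a locally Lipschitz gradient, compact level sets and exponent $\rho$ at all stationary points, on which some controlled run of Algorithm 1 does not converge. In cases (a) and (c) the run is plain. In case (b) the function is convex.*

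*Proof* *Case (a).* Let $N=1/(1-\rho)$. The condition on $\rho$ is equivalent to $(N-1)/(\alpha-1)\ge N+1$. We apply Proposition 7 with $n=m=1$, $g(y)=|y|^N$, $z^0=0$ and a small $y^0\in(0,1/2]$. Choose $a>0$ with $\sigma(t)\ge at^\alpha$ on $(0,1]$.

Suppose that $0<y^k\le y^0$ and the poll succeeds. Since $f$ increases with $|y|$, we have $y^{k+1}=y^k-\Delta^k$ and $\Delta^k<2y^k$. By (13),

$$a(\Delta^k)^\alpha\le8N(y^k)^{N-1}\Delta^k.$$

Hence $\Delta^k\le C(y^k)^{N+1}$, with $C$ independent of $y^0$. For small $y^0$, induction gives $0<y^k/2\le y^{k+1}\le y^k$ for all $k$. With $g_k=(y^{k+1})^N$, it follows that

$$0\le\ln g_k-\ln g_{k+1}\le Cg_k\to0.$$

Let $J_j=\{k:4^{-j}\le g_k\le48\cdot4^{-j}\}$. Since $\ln g_k$ decreases to $-\infty$ with vanishing decrements, the sum of these decrements over $J_j$ tends to $\ln48$. Thus $\sum_{k\in J_j}g_k\ge1/C$ for large $j$, and Proposition 7(iii) applies.

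*Case (b).* Let $n=3$, $m=1$ and $N=1/(1-\rho)$. Write $u=y_1+y_2$ and $v=y_1-y_2$, and define

$$f(y,z)=F(u)+v^2+(|y_3|-1)_+^2+z^2,\qquad F(u)=\kappa|u|^N,$$

with $\kappa>0$ small. This function is convex and coercive, and its gradient is locally Lipschitz. Its stationary points are its zeros, and near them

$$f^\rho\le C\big(|u|^{N-1}+|v|+(|y_3|-1)_++|z|\big)\le C\|\nabla f\|.$$

We keep $z^k=0$ and $|y_3^k|\le1$, so the run is controlled.

For $e\in(0,1]$, put

$$U(e)=(e/\kappa)^{1/N},\qquad \Gamma(e)=F'(U(e))=N\kappa^{1/N}e^\rho,\qquad M=2\phi/\theta.$$

Call a pair $(e,\Delta)$ *admissible* if $e\in(0,1]$ and $\Gamma(e)\le\Delta\le M\Gamma(e)$. Since $\rho\ge1/2\ge1/N$ and $\alpha>2$, we can fix $\kappa$ so small that all admissible pairs satisfy

$$(1+\phi^2)\Delta^2\le e/2,\qquad \Delta\le U(e)/2,\qquad \sigma(\Delta)\le\Delta^2. \tag{14}$$

To each admissible pair we assign a position $(u,v)$ with $F(u)+v^2=e$, and a successor $(e',\Delta')$.

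- If $\theta\Delta\ge\Gamma(e)$, the position is $(U(e),0)$. By convexity of $F$, a poll step in $y_1$ or $y_2$ changes $f$ by at least $-\Gamma(e)\Delta+\Delta^2\ge0$. A step in $y_3$ gives no decrease. So the poll fails, and the successor $(e,\theta\Delta)$ is admissible.

- If $\theta\Delta<\Gamma(e)$, consider the arc $F(u)+v^2=e$, $u>0$, $0\le v\le\Delta$. On it, $u\ge\Delta$ by (14). The poll step $y_1\mapsto y_1-\Delta$ decreases $f$ by
$$F(u)-F(u-\Delta)+2v\Delta-\Delta^2.$$
This quantity is at most $0$ for $v=0$ and at least $\Delta^2$ for $v=\Delta$. We take a position where it equals $\sigma(\Delta)$, and let the poll accept this step. The successor $(e-\sigma(\Delta),\phi\Delta)$ is admissible, because $\Gamma(e)/2\le\Gamma(e')\le\Gamma(e)$.

Starting from $(1,\Gamma(1))$, we obtain admissible pairs $(e_k,\Delta^k)$. At Step 1(b) we move to the position $(u',v')$ of the successor and change $y_3$ by at most $\Delta^k$. Then $f(y^{k+1},0)=f(\tilde y^{k+1},0)$, as required.

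We check the length of this move. First, $|v'-v|\le\phi\Delta$. Next, both $F(u)$ and $F(u')$ lie in $[e-(1+\phi^2)\Delta^2,e]\subset[e/2,e]$. Hence $F'\ge\Gamma(e)/2\ge\Delta/(2M)$ between $u$ and $u'$, which gives $|u'-u|\le2M(1+\phi^2)\Delta$. Therefore $\|y^{k+1}-y^k\|\le c\Delta^k$.

Finally, $\rho(\alpha-1)\ge1$ gives

$$e_k-e_{k+1}\le\sigma(\Delta^k)\le C\Delta^ke_k^{\rho(\alpha-1)}\le C\Delta^ke_k.$$

Since $e_{k+1}\ge e_k/2$, we get $\ln e_k-\ln e_{k+1}\le C\Delta^k$. If $\sum_k\Delta^k$ were finite, $e_k$ would stay away from zero, and so would $\Delta^k\ge\Gamma(e_k)$, a contradiction. Thus $\sum_k\Delta^k=\infty$, and we can move $y_3^k$ back and forth between $-1$ and $1$ infinitely often.

*Case (c).* It suffices to obtain exponent $1/2$, which implies every larger exponent. Let $n=1$ and $z=(u,v)$. For $u>0$, define

$$\zeta(u)=(\cos(2\pi\log_2u))_+^2,\qquad \lambda(u)=\cos(\pi\log_2u),\qquad S(\tau)=\frac{\tau^2}{1+\tau^2},$$

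$$T(y,u)=u^2\zeta(u)\,S\big(y/u-\lambda(u)\big).$$

Set $T=0$ for $u\le0$, and let

$$G(y,u)=u^2+400\,T(y,u)+(y-10u)_+^2+(-y-10u)_+^2.$$

Where $\zeta=0$ the poll will fail repeatedly, while the barriers at $u=2^{-j}$ will force $y$ to change sign.

We first verify the hypotheses of Proposition 7 with $N=2$. For $u>0$, each partial derivative of $T$ has the form $uP(\log_2u,y/u)$, with $P(t,\tau)$ locally Lipschitz. The functions $P$, $P_t$ and $(1+|\tau|)P_\tau$ are essentially bounded, since $S$ is bounded and $S',S''=O(|\tau|^{-3})$. Hence $\nabla T$ is Lipschitz on $\{u>0\}$ and is $O(u)$ there. As $0\le T\le u^2$, it follows that $G$ has a Lipschitz gradient on $\Re^2$.

The origin is the only stationary point of $G$. Indeed, for $u\le0$, Euler's identity gives $yG_y+uG_u=2G$, which is positive away from the origin. For $u>0$, every nonzero term of $G_y$ has the sign of $y/u-\lambda(u)$. So $G_y=0$ forces $|y|\le10u$ and $T=0$. Then $\nabla T=0$, because $T\ge0$, and $G_u=2u\ne0$. The bounds required in Proposition 7 now follow from compactness and the identity $G(4y,4u)=16G(y,u)$.

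Choose $\varepsilon>0$ so small that $\theta^{\lfloor1/(5\varepsilon)\rfloor}\le1/8$, and that $u$, $\zeta(u)$ and $\lambda(u)$ are all at least $0.9$ for $u\in[1-2\varepsilon,1]$. Take $g=\kappa G$, where $\kappa>0$ is so small that

$$3\Lambda\kappa\le1,\qquad 8\Lambda\kappa\|\nabla G\|\le\varepsilon\sqrt{G/12}\quad\text{on }\Re^2. \tag{15}$$

Consider a plain run from $y^0=u^0=\Delta^0=1$ and $v^0=0$. Since $f(x^0)\le3\kappa$, Proposition 7(ii) gives $|v^k|\le1$ and $u^k\to0$. Let $\ell_j=2^{-j}$, and let $k_j$ be the first index with $u^k\le\ell_j$. We prove by induction that

$$u^{k_j}\ge(1-2\varepsilon)\ell_j,\qquad \Delta^{k_j}\le\ell_j^3,\qquad f(x^{k_j})\le24\kappa\ell_j^2. \tag{16}$$

This holds for $j=0$. Assume it for $j$. By (5) and (13), $G\le12\ell_j^2$ at $x^{k_j}$ and at all later points of the run. At $x^{k_j}$ this gives $400\cdot0.9^3\,S(y/u-\lambda(u))\le12$, so $|y/u-\lambda(u)|\le1/4$. Since $(-1)^j\lambda(u^{k_j})\ge0.9$, we obtain

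$$\ell_j/2\le(-1)^jy^{k_j}\le2\ell_j. \tag{17}$$

Let $J_j=\{k_j,\dots,k_{j+1}-1\}$. For $k\in J_j$ we have $\ell_j/2<u^k<4\ell_j$, and $\Delta^k\le\ell_j^3$ because $\phi=1$. By the sign of $G_y$, a successful poll step is directed towards $u^k\lambda(u^k)$. Hence $|y^{k+1}|\le\max\{|y^k|,u^k+\Delta^k\}$, and so $|y^k|\le5\ell_j<10u^k$ on $J_j$.

By (13) and (15), $|u^{k+1}-u^k|\le\varepsilon\ell_j$ on $J_j$. This gives the first inequality of (16) for $j+1$. It also shows that $u^k\in[0.6\ell_j,0.8\ell_j]$ for at least $\lfloor1/(5\varepsilon)\rfloor$ indices $k\in J_j$. At these indices $\zeta(u^k)=0$, so

$$G(y^k,u^k)=(u^k)^2=\min_yG(y,u^k),$$

and the poll fails. This gives the second inequality. At the same indices $f(x^k)\le6\kappa\ell_j^2$ by (13), which gives the third. The induction is complete.

By (17), $y$ travels a distance of at least $\ell_j/2$ during $J_j$, in steps of length at most $\ell_j^3$. Thus $|J_j|\ge1/(2\ell_j^2)$. Moreover, $\kappa\ell_j^2/4\le g_k\le12\kappa\ell_j^2$ on $J_j$. Proposition 7(iii) applies with $t_0=\kappa/4$ and $\eta=\kappa/8$. □

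Theorems 6 and 8 together give the following characterization.

**Corollary 9** *Fix $\theta,\phi,\gamma,\delta,\Lambda$ and a forcing function of order $\alpha$. Consider all controlled runs, in all dimensions and for all $c\ge1$, on functions with a locally Lipschitz gradient that satisfy Assumption 1.*

(i) *Given $\rho\in[1/2,1)$, all such runs converge on the functions with exponent $\rho$ at their stationary points if and only if $\phi>1$ and $\rho<\rho^*$.*

(ii) *All such runs converge on the functions with the KL property if and only if $\phi>1$ and $\alpha=2$.*

It remains to examine condition (3). Without it, even stationarity of all limit points fails, and the fraction $\mu$ in Theorem 6(i) is the best possible.

**Proposition 10** *For all $\theta,\phi,\gamma,\delta,\Lambda,c$ and $\sigma$, there is a run of Algorithm 1 on the coercive semialgebraic function*

$$f(y,u,v)=u^4+yv+v^2(v-1)^2+(|y|-1)_+^2,\qquad z=(u,v),$$

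*such that $h_k/k\to\mu$ and the iterates with $k\notin H$ converge to a nonstationary point.*

*Proof* Let $K$ be large, $\tau_k=(k+K)^{-6}$ and $\Delta^0=\tau_0$. If $\phi\Delta^k\le\tau_{k+1}$, set $v^k=1$ and $\Delta^{k+1}=\phi\Delta^k$. Otherwise set $v^k=0$ and $\Delta^{k+1}=\theta\Delta^k$. For large $K$ we have $\theta\tau_k\le\tau_{k+1}$ for all $k$, and induction gives $(\theta/\phi)\tau_k\le\Delta^k\le\tau_k$. Define

$$u^k=(k+K)^{-3/4},\qquad y^k=\sum_{i\ge k}v^i\Delta^i=O((k+K)^{-5}).$$

Here and below, the constants do not depend on $K$.

We claim that this is a run if $K$ is large. If $v^k=1$, the poll step $-\Delta^k$ decreases $f$ by $\Delta^k\ge\sigma(\Delta^k)$. If $v^k=0$, the poll fails. In both cases $\tilde y^{k+1}=y^{k+1}$.

Next, $\nabla_zf(y^{k+1},z^k)=(4(u^k)^3,y^{k+1})$. Since $\nabla f$ is locally Lipschitz and $\beta^k\le\Lambda$, the Armijo step along $-\nabla_zf$ decreases $f$ by at most $C\|\nabla_zf\|^2=O((k+K)^{-9/2})$. The move to $z^{k+1}$ decreases $f$ by at least

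$$(k+K)^{-3}-(k+K+1)^{-3}-y^{k+1}\ge(k+K)^{-4}.$$

It is therefore allowed at Step 2(b), which proves the claim.

Finally, $(k-h_k)\ln\phi+h_k\ln\theta=\ln(\Delta^k/\Delta^0)=o(k)$, so $h_k/k\to\mu<1$. Along the infinitely many indices $k\notin H$, we have $x^k\to(0,0,1)$, where $\nabla_yf=1$. □

## 7 Concluding remarks

We have characterized the choices of $\phi$ and $\alpha$ for which controlled runs of the algorithm of Liuzzi and Risi converge under the KL inequality. The choice $\phi>1$, $\sigma(t)=t^2$ covers all KL functions that have a locally Lipschitz gradient and satisfy Assumption 1. It needs neither complete polling nor an estimate of $\nabla_yf$.

If $f$ is only continuously differentiable, a small change of the method makes all limit points stationary, by an adaptation of the argument in [9,13]. In a controlled run with $\phi>1$, replace $\Delta^{k+1}$ after Step 2 by $\max\{\Delta^{k+1},\|z^{k+1}-z^k\|\}$. The steps in $z$ tend to zero by (3) and Proposition 4(i). The proofs that $\Delta^k\to0$, that $H$ is infinite and that $\nabla f(x^k)\to0$ along $H$ are therefore unchanged. Let $k'$ be the first index in $H$ with $k'\ge k$. Between $k$ and $k'$ the stepsize grows by a factor of at least $\phi$ per iteration, so

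$$\|x^{k'}-x^k\|\le\sum_{i=k}^{k'-1}(c\Delta^i+cb_i+\Delta^{i+1})\le\frac{c+\phi}{\phi-1}\Delta^{k'}+ce_k\to0.$$

Hence $\nabla f(x^k)\to0$ along the whole sequence.

Two questions remain open. The example for $\alpha>2$ uses the freedom of Step 1(b), and we do not know the exact threshold for plain runs in that range. The examples for $\alpha<2$ and $\phi=1$ are neither analytic nor semialgebraic, so weaker conditions may suffice for those classes.

## Appendix A: Technical results

In the first two proofs, $\omega$ is the modulus of continuity of $\nabla f$ on a closed ball containing all iterates and trial points. If $\nabla f$ is locally Lipschitz, then $\omega(t)\le Lt$ for some $L>0$.

*Proof of Proposition 2* For $k\notin H$ we have $\sigma(\Delta^k)\le f(x^k)-f(w^{k+1},z^k)$. So $\Delta^k\to0$ along these indices, if there are infinitely many. Thus $\Delta^{k+1}\le\theta\Delta^k+o(1)$, which implies $\Delta^k\to0$. If $H$ were finite, $\{\Delta^k\}$ would eventually be nondecreasing, a contradiction.

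Since $D$ is a positive spanning set, there is $\tau>0$ with $\max_{p\in D}(-w^\top p)\ge\tau\|w\|$ for all $w\in\Re^n$. For $k\in H$, the failure of the poll and the mean value theorem give

$$\tau\|\nabla_yf(x^k)\|\le\omega(\Delta^k)+\sigma(\Delta^k)/\Delta^k.$$

This proves (i) and (iii). For large $k$ we have $\phi^{k-h_k}\theta^{h_k}=\Delta^k/\Delta^0\le1$, and taking logarithms gives (ii). □

*Proof of Proposition 4* The acceptance test and Assumption 3 give

$$\varepsilon_k\ge\gamma r\beta^k\|\nabla_zf(x^k)\|^2\ge\frac{\gamma r}{\Lambda R^2}(\beta^k\|d^k\|)^2, \tag{18}$$

which proves (i). If $\beta^k<\Lambda$, then $\nabla_zf(x^k)\ne0$ and the step $\beta^k/\delta$ was rejected. By the mean value theorem and Assumption 3,

$$(1-\gamma)r\|\nabla_zf(x^k)\|\le R\,\omega(\beta^k\|d^k\|/\delta). \tag{19}$$

Point (ii) follows from (18) at the indices with $\beta^k=\Lambda$, and from (19) and (i) at the others. In the Lipschitz case, (19) gives $\beta^k\ge\min\{\Lambda,\ \delta(1-\gamma)r/(LR^2)\}$. Together with (18), this proves (iii). □

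*Proof of Proposition 7* For $\xi\ne0$,

$$\nabla_\xi f=\Phi_t(g,v)\nabla g,\qquad f_v=2g\,(v-\chi(g))+2\operatorname{sign}(v)(|v|-1)_+.$$

For bounded $v$, the functions $\Phi_t$, $t\Phi_{tt}$ and $\Phi_{tv}$ are bounded. The ratio $\|\nabla g\|^2/g$ is bounded on bounded sets, because $N\ge2$. Hence $\nabla f$ is locally Lipschitz on $\{\xi\ne0\}$, with a derivative that is essentially bounded on bounded sets. At $\xi=0$, the first term of $f$ is $O(\|\xi\|^2)$ and its gradient tends to zero. So $\nabla f$ exists and is locally Lipschitz everywhere.

The level sets are compact, since $f\ge2g+(|v|-1)_+^2$. By (13), $\|\nabla_\xi f\|\ge\|\nabla g\|$. For $|v|>1$ the two terms of $f_v$ cannot have opposite signs, so $|f_v|\ge2(|v|-1)_+$. This identifies the stationary points. Near them,

$$f^{1-1/N}\le C\big(\|\xi\|^{N-1}+(|v|-1)_+\big)\le C\|\nabla f\|,$$

which proves (i).

If $|v^k|\le1$, a plain run gives

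$$v^{k+1}=v^k+2\beta^kg_k\,(\chi(g_k)-v^k), \tag{20}$$

where the last term is zero if $g_k=0$. Since $2\beta^kg_k\le\Lambda f(x^0)\le1$, we get $|v^{k+1}|\le1$. By Theorem 6(i), some limit point is stationary. The value of $f$ there is zero, so $f(x^k)\to0$. This proves (ii).

For (iii), note that $\frac13\ln(4\cdot48)<2\pi/3$. Hence $\chi\ge1/2$ on the whole interval $[t_04^{-j},48\,t_04^{-j}]$ for infinitely many $j$, and $\chi\le-1/2$ on it for infinitely many other $j$. The sets $J_j$ are finite, because $g_k\to0$. Also $\min J_j\to\infty$, because each index belongs to finitely many of them.

Suppose that $v^k\to\bar v\le0$. For large $j$ of the first kind, $\chi(g_k)-v^k\ge1/4$ on $J_j$. By (20), $v^k$ then increases during $J_j$ by at least $\frac\eta2\inf_k\beta^k$. This is a positive constant by Proposition 4(iii), which contradicts convergence. If $\bar v>0$, the indices $j$ of the second kind give the same contradiction. □

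## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Anagnostidis, S., Lucchi, A., Diouane, Y.: Direct-search for a class of stochastic min-max problems. arXiv:2102.11386 (2021)
3. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. Math. Program. **137**, 91–129 (2013)
4. Audet, C.: Convergence results for generalized pattern search algorithms are tight. Optim. Eng. **5**, 101–122 (2004)
5. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
6. Chen, R., Menickelly, M., Scheinberg, K.: Stochastic optimization using a trust-region method and random models. Math. Program. **169**, 447–487 (2018)
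7. Dodangeh, M., Vicente, L.N.: Worst case complexity of direct search under convexity. Math. Program. **155**, 307–332 (2016)
8. Dzahini, K.J.: Expected complexity analysis of stochastic direct-search. arXiv:2003.03066 (2020)
9. Dzahini, K.J., Rinaldi, F., Royer, C.W., Zeffiro, D.: Revisiting theoretical guarantees of direct-search methods. arXiv:2403.05322v1 (2024)
10. Grippo, L., Sciandrone, M.: Globally convergent block-coordinate techniques for unconstrained optimization. Optim. Methods Softw. **10**, 587–637 (1999)
11. Khanh, P.D., Mordukhovich, B.S., Tran, D.B.: General derivative-free optimization methods under global and local Lipschitz continuity of gradients. arXiv:2311.16850 (2023)
12. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev. **45**, 385–482 (2003)
13. Kungurtsev, V., Rinaldi, F., Zeffiro, D.: Retraction based direct search methods for derivative free Riemannian optimization. arXiv:2202.11052 (2022)
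14. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
15. Liuzzi, G., Risi, A.: A decomposition algorithm for unconstrained optimization problems with partial derivative information. Optim. Lett. **6**, 437–450 (2012)
16. Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels. In: Les Équations aux Dérivées Partielles, pp. 87–89. CNRS, Paris (1963)
17. Lucidi, S., Sciandrone, M.: On the global convergence of derivative-free methods for unconstrained optimization. SIAM J. Optim. **13**, 97–116 (2002)
18. Vicente, L.N.: Worst case complexity of direct search. EURO J. Comput. Optim. **1**, 143–153 (2013)
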